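# A Short Proof of the Oracle Property in High-Dimensional VARs with Common Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Phillips and Su estimate a sparse vector autoregression with latent factors in three steps. Their main theorem says that the final estimator selects the right regressors and has the limit law of least squares with known factors. This paper gives a short, self-contained proof. Up to a quadratic error, one pass of their iteration composes two fixed orthogonal projections, and their restricted strong convexity assumption makes this composition a contraction. The proof also exposes a bias term missing from the original statement. The term is negligible when the rows of the error covariance matrix are absolutely summable, and an example shows that it cannot be dropped in general.

**JEL Classification:** C13; C33; C38

**Keywords:** Alternating projections; Common factors; Conservative LASSO; High-dimensional VAR.

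## 1 Introduction

Vector autoregressions (VARs) have been a basic tool of empirical macroeconomics since Sims (1980). Basu and Michailidis (2015) and Kock and Callot (2015) showed that the LASSO can estimate large sparse VARs. Miao, Phillips and Su (2020; hereafter MPS) add unobserved common factors. Their procedure consists of an $\ell_1$-nuclear-norm regression, a LASSO on the estimated factors, and an iteration between a conservative LASSO and principal components. The journal version is Miao et al. (2023). All numbering and comments here refer to the 2020 text.

The main result of MPS is the oracle property of the last step, namely sign consistency and asymptotic normality (their Theorems 3.4 and 3.5). Their proof is the only one I know. Following Bai (2009), it expands the eigenvector equation into eight terms and tracks their products with the factors, errors and regressors. It then solves a linear system in all the nonzero coefficients by a Neumann series, whose remainders must be controlled coordinate by coordinate.

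The proof below follows a single quantity, the error in the factor space. One identity linearizes principal components, with no eigenvector expansion or limiting rotation matrix. One LASSO inequality handles both the second step and variable selection. Pythagoras' theorem, applied to the restricted strong convexity assumption, then gives a scalar contraction for the factor error. No lemma of MPS is used. Apart from textbook facts, the only outside input is a general tail inequality of Wu and Wu (2016), which MPS also use.

Several ingredients have precedents. Moon and Weidner (2015) expand the projections in models with interactive effects, and Moon and Weidner (2018) iterate from a nuclear-norm estimate. Jiang et al. (2021) derive a recursion for Bai's iteration. These papers treat finitely many common slopes. Bai and Ng (2020) simplify the theory of pure factor models by working with matrix norms. The link between angles and the speed of alternating projections is classical (Aronszajn, 1950). The first-step bound is the standard argument of Negahban et al. (2012), as in MPS. The LASSO inequality follows Bickel et al. (2009) and van de Geer and Bühlmann (2009), and the idea that correct weights reproduce the oracle fit appears in Fan et al. (2014).

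The theorem proved here differs from the printed one in three respects.

1. The printed limit law is false without a centering term (Section 4). I prove the law with that term, which also shows exactly when it can be omitted.
2. I correct a misprint in the cone of Assumption A.2. The proof of MPS needs the same correction.
3. As in their proof, the second-step penalty must dominate the noise. If the average number of nonzero coefficients per equation tends to zero, I put a floor on that penalty (Remark 3.2).

No rate or moment condition is added.

Section 2 describes the model, Section 3 states the results, Section 4 gives the example, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Notation

For a matrix or vector $H$, the Frobenius, operator and nuclear norms are $\|H\|$, $\|H\|_{\rm op}$ and $\|H\|_*$. The sum and the maximum of its absolute entries are $\|H\|_1$ and $\|H\|_{\max}$, and its singular values are $\psi_j(H)$. Column $i$ is $H_{*i}$, and the columns in a set $I$ form $H_{*I}$. If $H$ has full column rank, put
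$$H^\sharp=H(H'H)^{-1},\qquad P_H=H^\sharp H',\qquad M_H=I-P_H.$$
The coordinate vectors are $e_i$, and $\iota$ is the vector of ones.

Positive constants $c,C$ do not depend on $N$, $T$, the equation $i$ or the iteration $\ell$. A term is $O(a)$ if its Frobenius norm is at most $Ca$, and $O_P,o_P$ refer to the same norm. Throughout, $N,T\to\infty$, and "w.p.a.1" means with probability approaching one.

## 2 Model

The $N$-vector $y_t$ is the stationary solution of
$$y_t=\sum_{j=1}^pA_jy_{t-j}+\Lambda f_t+u_t,$$
where $\Lambda$ is a nonrandom $N\times R$ matrix. The integers $p,R$ and the law of $\{f_t\}$ are fixed. Let $x_t=(y_{t-1}',\dots,y_{t-p}')'$ and $B^0=(A_1,\dots,A_p)'$.

Let $Y,X,F,U$ have rows $y_t',x_t',f_t',u_t'$, for $t\le T$, **each divided by $\sqrt T$**. Then
$$Y=XB^0+\Theta^0+U,\qquad \Theta^0=F\Lambda'.$$
The estimators and assumptions of MPS are restated below in this scale. Write $M=M_F$.

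### 2.1 Stationarity analysis

Let $\mathcal A(z)=I-\sum_jA_jz^j$ and $\mathcal A(z)^{-1}=\sum_{j\ge0}\Psi_jz^j$.

**Assumption A.1.**

(i) $u_t=C^{(u)}\epsilon^{(u)}_t$, where the entries $\epsilon^{(u)}_{it}$ are i.i.d. with mean 0 and variance 1. The eigenvalues of $\Sigma_u=\mathrm Eu_tu_t'$ lie in $[c,C]$.

(ii) $f_t=\mu_f+\sum_{j\ge0}C_j^{(f)}\epsilon^{(f)}_{t-j}$, where the $\epsilon_t^{(f)}$ are i.i.d. with mean 0 and covariance $I_R$, and $\sum_{j\ge m}\|C_j^{(f)}\|\le C(m+1)^{-\alpha}$ for some $\alpha>1$.

(iii) The entries of both innovations have bounded $q$th moments for some $q>4$.

(iv) The two innovation sequences are independent.

(v) The companion matrix has spectral radius at most $\rho<1$.

(vi) $\|\Psi_j\|_{\rm op}\le C\rho^j$ and $\|e_i'\Psi_j\Lambda\|\le C\rho^j$.

(vii) $\|\mathcal A(z)\|_{\rm op}\le C$ for $|z|=1$.

With $\Sigma_F=\mathrm Ef_tf_t'$ and $\Sigma_{XF}=\mathrm Ex_tf_t'$, define
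$$z_t=x_t-\Sigma_{XF}\Sigma_F^{-1}f_t,\qquad \Sigma=\mathrm Ez_tz_t',\qquad v_t=\Lambda^{\sharp\prime}u_t,$$
and stack $h_t=(x_t',f_t',u_t',z_t',\sqrt Nv_t')'$.

**Proposition 2.1.** *Let Assumption A.1 hold, and let the eigenvalues of $\Sigma_F$ and $\Lambda'\Lambda/N$ lie in $[c,C]$.*

*(i) $\psi_{\min}(\Sigma)\ge c$ and $\|B^0_{*i}\|\le C$.*

*(ii) The coordinates of $h_t$ have bounded $q$th moments. Each entry $\eta$ of $T^{-1}\sum_t(h_th_t'-\mathrm Eh_th_t')$ satisfies $\mathrm E\eta^2\le C/T$ and*
$$P(\sqrt T|\eta|>x)\le CT^{1-q/4}x^{-q/2}+Ce^{-cx^2},\qquad x>0.\tag{2.1}$$

## 3 Estimation method and theoretical results

Let $J$ be the support of $B^0$ and $J_i$ the support of its $i$th column. Put $k_i=|J_i|$, $K=\max_ik_i$, $K_a=N^{-1}\sum_ik_i$ and $\Sigma_i=\Sigma_{J_i,J_i}$. Until Remark 3.2, take $K_a\ge c$. Set
$$\gamma_1=c_1T^{-1/2}\log N,\qquad \gamma_2=c_2(N^{-1/2}+T^{-1/2}),\qquad r=\max(\gamma_1\sqrt{K_a},\gamma_2).$$
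Thus $\gamma_1$, $N^{-1/2}$ and $T^{-1/2}$ are all $O(r)$.

### 3.1 First-step estimator

Let $(\tilde B,\tilde\Theta)$ minimize
$$\tfrac12\|Y-XB-\Theta\|^2+\gamma_1\|B\|_1+\gamma_2\sqrt N\|\Theta\|_*.$$
Let $\hat R$ count the singular values of $\tilde\Theta$ that are at least $(\gamma_2\sqrt N\|\tilde\Theta\|_{\rm op})^{1/2}$. Let $M^{(0)}$ project off the leading $\hat R$ left singular vectors of $\tilde\Theta$.

For a $T\times N$ matrix $D$, put $\mathcal MD=MDM_\Lambda$ and $\mathcal PD=D-\mathcal MD$. For a pair $(\Delta,D)$, put
$$g_{\rm in}=\gamma_1\|\Delta_J\|_1+\gamma_2\sqrt N\|\mathcal PD\|_*,\qquad g_{\rm out}=\gamma_1\|\Delta_{J^c}\|_1+\gamma_2\sqrt N\|\mathcal MD\|_*.$$

**Assumption A.2.** For some $\kappa>0$, w.p.a.1, every pair with $g_{\rm out}\le3g_{\rm in}$ satisfies
$$\|X\Delta+D\|^2\ge\kappa(\|\Delta\|^2+\|D\|^2).$$

The cone constant 3 is the only one MPS use. They print $\mathcal PD=P_FDP_\Lambda$, but their proof rests on the identity $\|\Theta^0+\mathcal MD\|_*=\|\Theta^0\|_*+\|\mathcal MD\|_*$. This fails for the printed definition: take $\Theta^0=e_1e_1'$ and $D=e_1e_2'$. It holds for the standard definition above, since the two summands have orthogonal row spaces and orthogonal column spaces.

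**Assumption A.3.** (i) $\|U\|_{\rm op}\le\gamma_2\sqrt N/2$ w.p.a.1. (ii) $K_a\gamma_1^2=o(\gamma_2)$.

**Assumption A.4.** $\|\Lambda\|_{\max}\le C$, and the eigenvalues of $\Sigma_F$ and $\Lambda'\Lambda/N$ lie in $[c,C]$.

Assumption A.4 is weaker than its counterpart in MPS, which also asks for distinct eigenvalues.

Let $\mathcal E$ be the event that the inequalities in Assumptions A.2 and A.3(i) hold and every entry in Proposition 2.1(ii) has $|\eta|\le\gamma_1/2$. By (2.1) and a union bound, the last requirement fails with probability at most
$$C\{N^2T^{1-q/4}(\log N)^{-q/2}+N^{2-c\log N}\}.$$

**Proposition 3.1.** *Under Assumptions A.1–A.4, on $\mathcal E$,*
$$\|\tilde B-B^0\|+\|\tilde\Theta-\Theta^0\|\le Cr\sqrt N.$$
*For large $N,T$, also $\hat R=R$ and $\|M^{(0)}-M\|\le Cr$.*

The displayed inequality, with the probability bound above, is Theorem 3.1 of MPS.

### 3.2 Second-step estimator

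Let $\gamma_3=c_3r$, with $c_3$ sufficiently large, as in the proof of MPS. After the loadings are concentrated out, the second-step estimator $\dot B_{*i}$ minimizes
$$\tfrac12\|M^{(0)}(Y_{*i}-Xb)\|^2+\gamma_3\|b\|_1.$$

**Proposition 3.2.** *Under Assumptions A.1–A.4, if $Kr\to0$, then $\|\dot B-B^0\|_{\max}\le C\sqrt K\,r$ on $\mathcal E$ for large $N,T$.*

### 3.3 Third-step estimator

Set $w_{ki}=\mathbf 1\{|\dot B_{ki}|<c_4\gamma_4\}$ for a constant $c_4>0$. For $\ell\ge1$, let $\hat B^{(\ell)}_{*i}$ minimize
$$\tfrac12\|M^{(\ell-1)}(Y_{*i}-Xb)\|^2+\gamma_4\sum_kw_{ki}|b_k|,$$
and let $M^{(\ell)}$ project off the leading $\hat R$ left singular vectors of $Y-X\hat B^{(\ell)}$.

MPS iterate to convergence. Here a *final estimator* $\hat B$ is any limit point of the iterates, or any iterate with $\ell\ge c_5\log T$, where $c_5$ is a sufficiently large constant. Let $b_{\min}$ be the smallest absolute value of a nonzero entry of $B^0$.

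**Assumption A.5.**

(i) $\gamma_4=o(b_{\min})$.

(ii) $K^{3/2}\gamma_1+\sqrt{K/N}=o(\gamma_4)$ and $KK_a(\gamma_1^2+N^{-1})=o(T^{-1/2})$.

(iii) $N^2T^{1-q/4}(\log N)^{-q/2}\to0$ and $T/N^2\to0$.

Part (iii) gives $P(\mathcal E)\to1$. Proposition 2.1(i) gives $\sqrt Kb_{\min}\le C$, so parts (i) and (ii) imply $K^2\gamma_1\to0$. Hence
$$K^2=o(\sqrt T),\qquad \sqrt K\,r=o(\gamma_4),\qquad Kr^2=o(T^{-1/2}),\qquad K^{3/2}r\to0.\tag{3.1}$$
The last relation follows by multiplying the first and third.

Let $\sigma_i^2=\mathrm Eu_{it}^2$ and
$$\beta_i=\Sigma_i^{-1}(\Sigma_{XF})_{J_i,*}\,\Sigma_F^{-1}(\Lambda'\Lambda)^{-1}\Lambda'\Sigma_ue_i.$$

**Theorem 3.3 (Oracle property).** *Let Assumptions A.1–A.5 hold, and let $\hat B$ be a final estimator.*

*(i) W.p.a.1, $\hat B$ and all the $\hat B^{(\ell)}$ have the sign pattern of $B^0$, and for all $\ell\ge1$,*
$$\|X(\hat B^{(\ell)}-B^0)\|\le Cr\sqrt N,\qquad\|M^{(\ell)}-M\|\le Cr.$$

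*(ii) For each $i$, in Euclidean norm,*
$$\hat B_{J_i,i}-B^0_{J_i,i}+\beta_i=\Sigma_i^{-1}\frac1T\sum_{t=1}^Tz_{t,J_i}u_{it}+o_P(T^{-1/2}).$$

*(iii) Let $S_i$ be nonrandom, with a fixed number of rows and $\|S_i\|\le C$. If $\sigma_i^2S_i\Sigma_i^{-1}S_i'\to\Omega$, then*
$$\sqrt T\,S_i(\hat B_{J_i,i}-B^0_{J_i,i}+\beta_i)\xrightarrow{d}N(0,\Omega),$$
*both unconditionally and conditionally on correct signs.*

Part (i) is Theorem 3.4 of MPS, made uniform in $\ell$, with the factor error measured between projections. Their Theorem 3.5 is part (iii) without $\beta_i$, so it holds if and only if $\sqrt TS_i\beta_i\to0$.

**Remark 3.1.** We have $\|\beta_i\|\le C\sqrt K\|\Lambda'\Sigma_ue_i\|/N$, and $\sqrt{KT}/N\to0$ by (3.1). The bias is therefore negligible if $\sum_j|(\Sigma_u)_{ij}|\le C$, a usual condition in factor analysis (Bai, 2003). It is zero if $\Sigma_{XF}=0$. With no further condition,
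$$N^{-1}\sum_iT\|\beta_i\|^2\le CKT/N^2\to0,$$
so it is negligible in all but $o(N)$ equations. MPS lose the term in their Lemma B.3(iii), where the bound on $U_{*i}'U\Lambda/N$ overlooks its mean $e_i'\Sigma_u\Lambda/N$. Bai (2009) finds a related bias for common slopes.

**Remark 3.2.** If $K_a$ is not bounded away from zero, replace it by $\max(K_a,1)$ in $r$, and hence in $\gamma_3$. The theorem then holds under the original assumptions. The proofs use $K_a$ only as an upper bound for $N^{-1}\sum_ik_i$, so it suffices to check that $K(\gamma_1^2+N^{-1})=o(T^{-1/2})$.

The pair $\Delta=e_1\Lambda_{*1}'$, $D=-X\Delta$ has $\mathcal MD=0$ and must lie outside the cone of Assumption A.2. This gives $\gamma_2\le C\gamma_1$. The claim follows from $K=o(T^{1/4})$ and from $\log N=O(\log T)$, a consequence of Assumption A.5(iii). Without the replacement, $\gamma_3$ can fall below $\|X'U\|_{\max}$. The proof of MPS does not cover that case, and I make no claim about it.

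## 4 An example in which the bias matters

**Proposition 4.1.** *Let $p=R=1$, $A_1=I/2$, $\Lambda=\iota$ and $T=\lceil N\log^2N\rceil$. Let all innovations be Gaussian, with*
$$f_t=\epsilon^{(f)}_t+\tfrac1{16}\epsilon^{(f)}_{t-1},\qquad\Sigma_u=I+\frac{e_1\iota'+\iota e_1'}{4\sqrt N}.$$
*Take $\gamma_4=N^{-1/4}$, $c_2=6$ and $c_1$ sufficiently large. Then Assumptions A.1–A.5 hold, but $\sqrt T(\hat B_{11}-B^0_{11})\to-\infty$ in probability.*

Here $u_{1t}$ is slightly correlated with every other error, and hence with the noise in the estimated factor. Bounded eigenvalues of $\Sigma_u$ do not rule this out. The example plays no part in the proof of Theorem 3.3.

## 5 Conclusion

The oracle property follows from one contraction inequality for the factor error, which also shows that $O(\log T)$ iterations suffice. Assumption A.2 is restrictive, as Remark 3.2 indicates. Outside that remark, the proof uses it only through Proposition 3.1 and Lemma A.4, so any condition that delivers those two results can replace it.

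# APPENDIX

## A Proofs of the main results

**Proof of Proposition 2.1.** (i) Write $y_t=\sum_j\Psi_j(\Lambda f_{t-j}+u_{t-j})$. For $a=(a_1',\dots,a_p')'$, put $a(z)=\sum_ja_jz^j$. The part of $a'z_t$ driven by the errors is centered and independent of the rest. As in Basu and Michailidis (2015), Parseval's identity and Assumption A.1(vii) give
$$a'\Sigma a\ge\frac1{2\pi}\int_0^{2\pi}\|a(e^{\mathrm i\phi})'\mathcal A(e^{\mathrm i\phi})^{-1}\Sigma_u^{1/2}\|^2d\phi\ge c\|a\|^2.$$
Likewise $1+\|B^0_{*i}\|^2=\frac1{2\pi}\int_0^{2\pi}\|e_i'\mathcal A(e^{\mathrm i\phi})\|^2d\phi\le C$.

(ii) Let $\zeta_t=g(\dots,\epsilon_{t-1},\epsilon_t)$ be a scalar function of the innovations $\epsilon_t=(\epsilon^{(u)}_t,\epsilon^{(f)}_t)$. Let $\zeta_t^*$ be its value when $\epsilon_0$ is replaced by an independent copy. Define the norm
$$\nu_s(\zeta)=\|\zeta_0\|_{L^s}+\sup_{m\ge0}(m+1)^\alpha\sum_{t\ge m}\|\zeta_t-\zeta_t^*\|_{L^s}.$$
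By Theorem 2 of Wu and Wu (2016), if $s>2$, $\alpha>1$ and $\nu_s(\zeta)$ is bounded, then
$$P\Big(\Big|\sum_{t\le T}(\zeta_t-\mathrm E\zeta_t)\Big|>y\Big)\le CTy^{-s}+Ce^{-cy^2/T},\qquad y>0.$$

The Marcinkiewicz–Zygmund inequality gives $\nu_q(a'u)\le C\|a\|$, and Assumption A.1(ii)–(iii) gives $\nu_q(a'f)\le C\|a\|$. A lag of $j$ periods multiplies $\nu_q$ by at most $(j+1)^\alpha$. Since $\sum_j\rho^j(j+1)^\alpha<\infty$, every coordinate of $y_t$, and hence of $h_t$, has $\nu_q\le C$.

By Hölder's inequality, a product of two coordinates has $\nu_{q/2}\le C$. Taking $s=q/2$ and $y=x\sqrt T$ proves (2.1). Integrating (2.1) gives $\mathrm E\eta^2\le C/T$, because $q/2>2$. ∎

From now on, deterministic bounds are asserted on $\mathcal E$ for large $N,T$. Expectations are unconditional.

### A.1 Analysis of the first-step estimator

Let $Z^0$ have rows $z_t'/\sqrt T$, and put $Z=MX=MZ^0$ and $V=MU\Lambda^\sharp$.

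**Lemma A.1.** *The columns of $X,F,U,\Theta^0$ have norm at most $C$. Also $\psi_{\min}(F)\ge c$ and $\|V\|\le Cr$. Entry by entry,*
$$Z'Z=Z^{0\prime}Z^0+O(\gamma_1^2)=\Sigma+O(\gamma_1),\qquad Z'U=Z^{0\prime}U+O(\gamma_1^2)=O(\gamma_1),$$
$$X'V=Z'V=O(r^2),\qquad V'U=\mathrm Ev_tu_t'+O(r^2),\qquad X'F^\sharp=\Sigma_{XF}\Sigma_F^{-1}+O(\gamma_1).$$

**Proof.** On $\mathcal E$, the sample second moments of $h_t$ are within $\gamma_1$ of their means. The vectors $f_t,z_t,u_t$ are mutually orthogonal in $L^2$. So $P_F$ maps each column of $Z^0$, $U$ and $\sqrt NU\Lambda^\sharp$ to a vector of norm $O(\gamma_1)$, and applying $M$ changes their inner products by $O(\gamma_1^2)$. Finally, $\gamma_1/\sqrt N\le Cr^2$. ∎

**Lemma A.2 (Principal components).** *(i) If $F'G=0$ and $\|G\|\le1$, then*
$$M_{F+G}=M-GF^{\sharp\prime}-F^\sharp G'+O(\|G\|^2).$$

*(ii) If $\varepsilon=\|W\|_{\rm op}/\sqrt N$ is small enough, the leading $R$ left singular vectors of $\Theta^0+W$ span the range of $F+G$, for some $G$ with*
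$$F'G=0,\qquad G=MW\Lambda^\sharp+O(\varepsilon^2).$$

**Proof.** (i) Since $(F+G)'(F+G)=F'F+G'G$, we have $P_{F+G}=(F+G)(F'F)^{-1}(F+G)'+O(\|G\|^2)$. Multiply out.

(ii) Write $\Theta^0+W=\hat\Theta+D$, where $\hat\Theta$ is the singular value decomposition truncated at rank $R$. Then $\|D\|_{\rm op}\le\|W\|_{\rm op}$ and $D\hat\Theta'=0$. Therefore
$$D\Lambda F'=D(D-W)'.$$
Multiplying on the right by $F^\sharp(\Lambda'\Lambda)^{-1}$ gives $D\Lambda^\sharp=O(\varepsilon^2)$. Thus $\hat\Theta\Lambda^\sharp=F+H$ with $H=W\Lambda^\sharp+O(\varepsilon^2)=O(\varepsilon)$.

Now $F+H=F(I+F^{\sharp\prime}H)+MH$. Take $G=MH(I+F^{\sharp\prime}H)^{-1}$. The matrix $F+G$ has rank $R$ and its columns lie in the range of $\hat\Theta$, so they span it. ∎

**Proof of Proposition 3.1.** Let $(\Delta,D)=(\tilde B-B^0,\tilde\Theta-\Theta^0)$. By the triangle inequality and the identity following Assumption A.2, the penalty at the estimator minus the penalty at the truth is at least $g_{\rm out}-g_{\rm in}$. By norm duality, $\operatorname{tr}U'(X\Delta+D)\le(g_{\rm in}+g_{\rm out})/2$. Comparing the two values of the objective gives
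$$\|X\Delta+D\|^2+g_{\rm out}\le3g_{\rm in}.$$
So the pair is in the cone. Since $|J|=NK_a$ and $\operatorname{rank}\mathcal PD\le2R$, we have $g_{\rm in}\le Cr\sqrt N(\|\Delta\|+\|D\|)$. Assumption A.2 now gives the first claim.

By Weyl's inequality, $R$ singular values of $\tilde\Theta$ are of exact order $\sqrt N$ and the rest are $O(r\sqrt N)$. The threshold has exact order $\sqrt{\gamma_2N}$, and $r^2=o(\gamma_2)$. Hence $\hat R=R$. Lemma A.2(ii) gives
$$M^{(0)}=M_{F+G_0},\qquad F'G_0=0,\qquad\|G_0\|\le Cr,\tag{A.1}$$
and Lemma A.2(i) completes the proof. ∎

### A.2 Analysis of the second-step estimator

**Lemma A.3 (Weighted LASSO).** *Suppose $Kr\to0$. For every $C_0$ there is a $C_1$ with the following property. Let $\hat M$ be an orthogonal projection with $\|\hat M-M\|\le C_0r$. Let $\gamma\ge2C_1r$ and $0\le\gamma_0\le\gamma$. Then every minimizer $b$ of*
$$\tfrac12\|\hat M(Y_{*i}-Xb)\|^2+\gamma_0\|b_{J_i}\|_1+\gamma\|b_{J_i^c}\|_1$$
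*satisfies*
$$\|b-B^0_{*i}\|+\|X'\hat M(Y_{*i}-Xb)\|_{\max}\le C\sqrt K(r+\gamma_0).$$

**Proof.** By Lemma A.1, for a suitable $C_1$ all entries of $X'\hat MX-\Sigma$ and $X'\hat M(\Theta^0+U)$ are at most $s=C_1r$ in absolute value. Let $\delta=b-B^0_{*i}$. Comparing $b$ with $B^0_{*i}$ gives
$$\|\hat MX\delta\|^2+\gamma\|\delta_{J_i^c}\|_1\le2(s+\gamma_0)\|\delta_{J_i}\|_1\le 2(s+\gamma_0)\sqrt K\|\delta\|.$$
Since $2(s+\gamma_0)\le3\gamma$, the first inequality yields $\|\delta\|_1\le4\sqrt K\|\delta\|$. Therefore
$$\|\hat MX\delta\|^2\ge(\psi_{\min}(\Sigma)-16Ks)\|\delta\|^2\ge c\|\delta\|^2.$$
The two displays give $\|\delta\|+\|\hat MX\delta\|\le C\sqrt K(s+\gamma_0)$. Finally, $\|X'\hat M(Y_{*i}-Xb)\|_{\max}\le s+C\|\hat MX\delta\|$. ∎

**Proof of Proposition 3.2.** Apply Lemma A.3 with $\hat M=M^{(0)}$ and $\gamma_0=\gamma=\gamma_3$. ∎

### A.3 Analysis of the third-step estimator

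Let $\Pi_i$ project onto the range of $Z_{*J_i}$. For a $T\times N$ matrix $W$, let $\Pi(W)$ have columns $\Pi_iW_{*i}$. Thus $\Pi$ is the orthogonal projection onto $\{Z\Delta:\Delta_{J^c}=0\}$. Lemma A.1 and $K\gamma_1\to0$ give $\psi_{\min}(Z_{*J_i})\ge c$. Hence
$$\|\Pi_ia\|\le C\|Z_{*J_i}'a\|,\qquad\|\Pi(U)\|\le Cr\sqrt N,\qquad\|\Pi(V\Lambda')\|\le C\sqrt{KN}\,r^2.\tag{A.2}$$
Put $\omega=(KT)^{-1/2}$. By (3.1), $\sqrt Kr^2=o(\omega)$.

**Lemma A.4 (Angle).** *Let $\theta=(1+\kappa)^{-1/2}<1$. If $\Delta_{J^c}=0$, then*
$$\|X\Delta\|\le C\|Z\Delta\|,\qquad\|Z\Delta P_\Lambda\|\le\theta\|Z\Delta\|.$$

**Proof.** The pair $(\Delta,-\mathcal P(X\Delta))$ has $g_{\rm out}=0$, and $\mathcal M(X\Delta)=Z\Delta M_\Lambda$. So Assumption A.2 gives $\kappa\|\mathcal P(X\Delta)\|^2\le\|Z\Delta M_\Lambda\|^2$. By Pythagoras' theorem,
$$\|Z\Delta\|^2\le\|X\Delta\|^2\le(1+\kappa^{-1})\big(\|Z\Delta\|^2-\|Z\Delta P_\Lambda\|^2\big).$$
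Both claims follow. ∎

**Lemma A.5 (Averaging).** *$\xi:=N^{-1/2}\|\Pi(U)P_\Lambda\|=o_P(\omega)$.*

**Proof.** It suffices to show that $N^{-1}\sum_ia_i\Pi_iU_{*i}=o_P(\omega)$ for each column $a$ of $\Lambda$. Let $H_i$ be the $Np\times Np$ matrix equal to $\Sigma_i^{-1}$ on $J_i\times J_i$ and zero elsewhere. Put $d_i=H_iZ^{0\prime}U_{*i}$, so that $\|d_i\|\le C\sqrt{k_i}\gamma_1$. By (A.2) and Lemma A.1,
$$\|\Pi_iU_{*i}-Zd_i\|\le C\|Z_{*J_i}'(U_{*i}-Zd_i)\|\le Ck_i^{3/2}\gamma_1^2.$$
These errors average to at most $C\sqrt Kr^2=o(\omega)$. It remains to bound $Z\bar d$, where $\bar d=N^{-1}\sum_ia_id_i$.

The vector $u_t$ is independent of $z_t$ and of the past, and $\|\Sigma_u\|_{\rm op}\le C$. Hence
$$\mathrm E\,\bar d'\Sigma\bar d=\frac1{N^2T}\mathrm E\Big\|\sum_ia_iu_{it}\Sigma^{1/2}H_iz_t\Big\|^2\le\frac C{N^2T}\sum_i\operatorname{tr}(H_i\Sigma H_i\Sigma)=\frac{CK_a}{NT}.$$
Also $\|Z\bar d\|^2\le\bar d'\Sigma\bar d+C\gamma_1\|\bar d\|_1^2\le(1+CN\gamma_1)\bar d'\Sigma\bar d$. Thus
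$$\omega^{-2}\|Z\bar d\|^2=O_P\big(KK_a(N^{-1}+\gamma_1)\big).$$
This is $o_P(1)$ by Assumption A.5(ii), since $\gamma_1\le C\sqrt T\gamma_1^2$. ∎

**Proof of Theorem 3.3.** Proposition 3.2 and $\sqrt Kr=o(\gamma_4)$, $\gamma_4=o(b_{\min})$ give $w_{ki}=\mathbf 1\{k\notin J_i\}$. We show by induction that $M^{(\ell)}=M_{F+G_\ell}$, where $F'G_\ell=0$ and
$$\tau_\ell:=N^{-1/2}\|(G_\ell-V)\Lambda'\|\le C_*r.$$
Note that $\tau_\ell$ is comparable to $\|G_\ell-V\|$. Fix $C_*$ so that the claim holds for $\ell=0$, using (A.1). Work on the event $\mathcal E\cap\{\xi\le(1-\theta)C_*r/2\}$, which has probability tending to one because $\omega\le Cr$.

Assume the claim for $\ell-1$. Write $G=G_{\ell-1}$, $\hat M=M^{(\ell-1)}$ and $\Delta=\hat B^{(\ell)}-B^0$. Then $\|G\|\le Cr$ and $\|\hat M-M\|\le Cr$.

*Step 1: Selection.* Apply Lemma A.3 with $\gamma_0=0$ and $\gamma=\gamma_4$. At the minimizer, every partial derivative of the squared loss is $O(\sqrt Kr)=o(\gamma_4)$. A nonzero penalized coordinate would require a derivative of absolute value $\gamma_4$. Hence
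$$\Delta_{J^c}=0,\qquad\|\Delta_{*i}\|\le C\sqrt K\,r\le b_{\min}/2,\qquad X_{*J_i}'\hat M(\Theta^0+U-X\Delta)_{*i}=0.\tag{A.3}$$

*Step 2: Contraction.* Put $Q=U-G\Lambda'-X\Delta$. Since $\hat M(F+G)=0$, the normal equations in (A.3) read $X_{*J_i}'\hat MQ_{*i}=0$. Equivalently,
$$Z_{*J_i}'Q_{*i}=X_{*J_i}'(M-\hat M)Q_{*i}.$$
Use (A.2) and $\|X_{*J_i}\|\le C\sqrt K$, and sum the squares over $i$. With Assumption A.3(i) and Lemma A.4, this gives
$$\|\Pi(Q)\|\le C\sqrt K\,\|M-\hat M\|\,\|Q\|_{\rm op}\le C\sqrt K\,r\,(r\sqrt N+\|Z\Delta\|).$$
But $\Pi(Q)=\Pi(U-G\Lambda')-Z\Delta$, and the first term on the right is $O(r\sqrt N)$. Since $\sqrt Kr\to0$, we get $\|Z\Delta\|\le Cr\sqrt N$, and hence $\|X\Delta\|\le Cr\sqrt N$. Substituting back and using the last bound in (A.2),
$$Z\Delta=\Pi(U)-\Pi\big((G-V)\Lambda'\big)+O(\sqrt{KN}\,r^2).\tag{A.4}$$

Next apply Lemma A.2(ii) with $W=U-X\Delta$. It gives $G_\ell=V-Z\Delta\Lambda^\sharp+O(r^2)$, so
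$$(G_\ell-V)\Lambda'=-Z\Delta P_\Lambda+O(\sqrt N\,r^2).\tag{A.5}$$
By Lemma A.4, right multiplication by $P_\Lambda$ has norm at most $\theta$ on the range of $\Pi$. Inserting (A.4) into (A.5) therefore yields
$$\tau_\ell\le\theta\,\tau_{\ell-1}+\xi+C\sqrt K\,r^2.\tag{A.6}$$
The last term is $o(r)$, uniformly in $\ell$, so $\tau_\ell\le C_*r$. This closes the induction. The first two statements in (A.3) pass to limit points, and part (i) follows.

*Step 3: Expansion.* Choose $c_5$ so that $\theta^{\ell-1}\le1/T$ for $\ell\ge c_5\log T$. All remainders in this step are uniform over such $\ell$. Iterating (A.6) and using Lemma A.5 gives $G_{\ell-1}=V+o_P(\omega)$. By Lemma A.2(i),
$$\hat M=M-VF^{\sharp\prime}-F^\sharp V'+o_P(\omega).$$
Now use Lemma A.1, $V'F=0$ and $\mathrm Ev_tu_{it}=\Lambda^{\sharp\prime}\Sigma_ue_i=O(N^{-1/2})$. Uniformly over entries,
$$X'\hat MX=Z^{0\prime}Z^0+o_P(\omega),$$
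$$X'\hat M(\Theta^0+U)_{*i}=Z^{0\prime}U_{*i}-\Sigma_{XF}\Sigma_F^{-1}\Lambda^{\sharp\prime}\Sigma_ue_i+o_P(\omega).$$
Put $\hat\Sigma_i=X_{*J_i}'\hat MX_{*J_i}$. Since $\sqrt K\omega=T^{-1/2}$, the normal equations become
$$\hat\Sigma_i\Delta_{J_i,i}=Z^{0\prime}_{*J_i}U_{*i}-\Sigma_i\beta_i+o_P(T^{-1/2}).$$
The variance bound in Proposition 2.1(ii) gives $\hat\Sigma_i-\Sigma_i=O_P(K/\sqrt T)$. By (A.3) and (3.1), replacing $\hat\Sigma_i$ by $\Sigma_i$ costs $O_P(K^{3/2}r/\sqrt T)=o_P(T^{-1/2})$. Multiplying by $\Sigma_i^{-1}$ proves (ii). Uniformity in $\ell$ extends it to limit points.

*Step 4: Normality.* Fix a vector $b$ and put $a=\Sigma_i^{-1}S_i'b$, so that $\|a\|\le C$. The variables $T^{-1/2}a'z_{t,J_i}u_{it}$ are martingale differences for the filtration generated by the whole factor path and the errors up to time $t$. Their conditional variances sum to
$$\sigma_i^2\|Z^0_{*J_i}a\|^2=\sigma_i^2a'\Sigma_ia+O_P(K/\sqrt T)\xrightarrow{P}b'\Omega b.$$
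Their fourth moments sum to at most $C\|a\|_1^4/T\le CK^2/T\to0$. Under these two conditions, the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2) gives the limit $N(0,b'\Omega b)$ for their sum. Part (iii) follows from (ii) and the Cramér–Wold device. Conditioning on an event whose probability tends to one does not change the limit. ∎

## B Verification of the example

**Proof of Proposition 4.1.** Here $K=K_a=1$, and the eigenvalues of $\Sigma_u$ lie in $[1/2,3/2]$. Assumptions A.1, A.3(ii), A.4 and A.5 are immediate, with $q=16$. Assumption A.3(i) holds because a $T\times N$ standard Gaussian matrix has operator norm at most $2(\sqrt N+\sqrt T)$ w.p.a.1.

We have $\Sigma_{XF}=\iota/16$ and $\iota'\Sigma_ue_1\ge\sqrt N/4$, so $\sqrt T\beta_1\ge c\log N$. By Theorem 3.3(ii), it remains only to verify Assumption A.2.

*Step 1: The design.* Each process $a'x_t+bf_t$ is the sum of an AR(1) process with coefficient $1/2$ and an independent combination of $f_t$ and $\sum_{j\ge0}2^{-j}f_{t-1-j}$. Its spectral density is therefore at most $C$ times its variance. If the variance is one, $\|Xa+Fb\|^2$ is a weighted average of independent $\chi^2_1$ variables with weights at most $C/T$. By Bernstein's inequality, it differs from one by more than $\varepsilon\in(0,1)$ with probability at most $2e^{-c\varepsilon^2T}$.

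Take a union bound over a $1/4$-net of at most $9^{N+1}$ points (Vershynin, 2018, Chapter 4). Since $N=o(T)$,
$$\|Xa+Fb\|^2=(1+o_P(1))\,\mathrm E(a'x_t+bf_t)^2$$
uniformly in $(a,b)$. The correlation of $f_t$ with any $a'x_t$ is at most $1/16$ in absolute value. So, w.p.a.1,
$$\psi_{\min}(X)\ge c,\qquad\max_k\|X_{*k}\|\le C_X,\qquad\|P_FXa\|\le\|Xa\|/8\ \text{ for all }a,$$
with $C_X$ independent of $c_1$.

*Step 2: The cone.* The ratio $\mu=\gamma_2/\gamma_1$ tends to $c_2/c_1$. Choose $c_1$ so that eventually $4\mu C_X\le1$. The condition $g_{\rm out}\le3g_{\rm in}$ implies
$$N^{-1/2}\|\Delta\|_1+\mu\|D\|_*\le4N^{-1/2}\|\Delta_J\|_1+4\mu\|\mathcal PD\|_*.\tag{B.1}$$
Put $W=X\Delta+D$. Then $\mathcal PD=\mathcal PW-P_FX\Delta-Z\Delta P_\Lambda$, where the terms have ranks at most 2, 1 and 1. Thus
$$\|\mathcal PD\|_*\le2\|W\|+\tfrac18(\|W\|+\|D\|_*)+C_XN^{-1/2}\|\Delta\|_1.$$
Since $J$ is the diagonal,
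$$\|\Delta_J\|_1\le\|\Delta\|_*\le C\|X\Delta\|_*\le C(\sqrt N\|W\|+\|D\|_*).$$
Substituting both bounds in (B.1) gives $(\mu/2-CN^{-1/2})\|D\|_*\le C\|W\|$. Hence $\|D\|\le C\|W\|$ and $\|\Delta\|\le C\|W-D\|\le C\|W\|$, which is Assumption A.2. ∎
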